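\documentclass[]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\lpgpucb}{\texttt{LP-GP-UCB}\xspace}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cells}{\mathcal{Q}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\creg}{\mathcal{R}_n}
\newcommand{\sreg}{\mathcal{S}_n}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\tOh}[1]{\tilde{\mathcal{O}}\left(#1\right)}

\title{A Short Regret Analysis of Multi-Scale Zero-Order Optimization in an RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shekhar and Javidi (2020) introduced \lpgpucb, an algorithm for maximizing a H\"older smooth function in a Reproducing Kernel Hilbert Space (RKHS) from noisy evaluations. Their main theorem states six bounds on its simple and cumulative regret. We give a short proof in which all six are read off from the side-lengths of the cells that the algorithm samples. Apart from elementary tail bounds, the only imported result is the usual Gaussian Process (GP) confidence interval. The theorem cannot be proved verbatim: we give an instance on which the printed algorithm has cumulative regret $\Omega(n^{3/4})$, while $\tilde{\mathcal O}(n^{2/3})$ is claimed. We therefore correct one input parameter, simplify the recommendation rule, and fix four smaller details of the algorithm. With these changes, all six bounds hold with their original exponents, for all smoothness parameters and all sufficiently large budgets.
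\end{abstract}

\section{Introduction}
\label{sec:introduction}

An unknown function $f$ on $\X=[0,1]^D$ is to be maximized using $n$ noisy evaluations $y=f(x)+\eta$. An algorithm chooses the query points sequentially, and at the end it outputs a point $z_n$. Let $x^*$ be a maximizer and write $\Delta(x)=f(x^*)-f(x)$. The \emph{simple regret} is $\sreg=\Delta(z_n)$, and the \emph{cumulative regret} $\creg$ is the sum of $\Delta$ over the $n$ query points.

The \lpgpucb algorithm of \citet{sj20}, hereafter SJ, refines a partition of $\X$ using both a GP surrogate and Local Polynomial (LP) estimators. Its appeal is that a single run is covered by two kinds of guarantee, one in terms of the kernel and one in terms of the smoothness of $f$. These guarantees form Theorem~1 of SJ, whose proof uses eleven lemmas. Our aim is a simpler proof. We summarize the results in Sec.~\ref{subsec:overview} and discuss earlier work in Sec.~\ref{subsec:prior}.

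\textbf{Notations.} For H\"older parameters $(k,\alpha)$, put $s=k+\alpha$ and $a=\min\{s,1\}$. (SJ write $\alpha_1$ for $a$.) Define
\[
V(r)=L(\sqrt D\,r)^{a},\qquad W(r)=L(\sqrt D\,r)^{s}.
\]
A \emph{cell} $E$ is a dyadic subcube of $\X$, with center $x_E$ and side-length $r_E\in\{1,\frac12,\frac14,\dots\}$. Cells are half-open, except at the boundary of $\X$. The space of polynomials of degree at most $k$ in $D$ variables has dimension $q=\binom{D+k}{k}$. The H\"older norm, the GP posterior and the maximum information gain $\gamma_n$ are recalled in App.~\ref{app:prelim}. The symbol $\lesssim$ hides constants that do not depend on $n$, $\delta$, $f$ or the input $\rho$ below, and $\tilde{\mathcal O}$ also hides powers of $\log(n/\delta)$.

\subsection{Overview of Results}
\label{subsec:overview}

We work under the assumptions of SJ, with the customary normalization of the kernel made explicit.

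\begin{assumption}
\label{assump:main}
The kernel $K\neq0$ satisfies $K(x,x)\le1$. For known $B,L,\sigma>0$, integer $k\geq0$ and $\alpha\in(0,1]$: \textbf{(A1)} $f$ lies in the RKHS of $K$, with $\|f\|_K\le B$; \textbf{(A2)} $\|f\|_{\mathcal C^{k,\alpha}}\le L$; \textbf{(A3)} the noise variables are i.i.d., centered and $\sigma^2$-sub-Gaussian.
\end{assumption}

\noindent Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove all six bounds (Theorem~\ref{thm:main}) for \lpgpucb, amended as listed in Sec.~\ref{subsec:changes}. A query in a cell of side $r$ has regret $\lesssim r^a$, so it suffices to control the side-lengths. This takes one application of Cauchy--Schwarz and one geometric series.
\item The argument applies to every value of the threshold $\rho$ below which the LP estimators are used (Proposition~\ref{prop:general}). It also removes the restriction, in Remark~7 of SJ, to budgets near a doubly exponential sequence.
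\item We show that the theorem is false with the threshold prescribed by SJ (Proposition~\ref{prop:counter}), so some amendment is unavoidable.
\end{itemize}

\subsection{Related Work}
\label{subsec:prior}

The closest work is SJ, to whom the algorithm and the target rates are due. Our statement numbers and corrections refer to their arXiv paper of May 2020; we have not examined the conference version \citep{lsj22}. \citet{lj25} quote the regret bound of \lpgpucb and specialize it to several kernels. We know of no other proof of it.

The rate $\tilde{\mathcal O}(\gamma_n\sqrt n)$, and the bound on the sum of posterior variances behind it, are due to \citet{srinivas}. Better rates of each kind are known for other algorithms. Examples are $\tilde{\mathcal O}(\sqrt{n\gamma_n})$ \citep{valko,li} and, for H\"older functions, $\tilde{\mathcal O}(n^{(D+s)/(D+2s)})$ \citep{liu}. These results do not concern \lpgpucb, and we do not use them.

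The ingredients of our proof are known. Bounding the regret of a query by the size of its cell, and then counting queries scale by scale, goes back to \citet{kleinberg} and \citet{bubeck}. It was applied to GP bandits by \citet{sj18}. Our Lemma~\ref{lem:key} is Lemma~9 and Remark~6 of SJ, proved afresh, and inequality~\eqref{eq:test1} also appears in their proof. The coupling in App.~\ref{app:conc} is a multi-scale form of the reward-stack model \citep[Sec.~4.6]{lattimore}. Controlling LP weights through a Gram matrix is standard \citep[Sec.~1.6]{tsybakov}. What we add is a shorter route from these ingredients to the theorem (see Sec.~\ref{subsec:summary}), together with the correction of its statement.

\section{\lpgpucb Algorithm}
\label{sec:algorithm}

\textbf{Inputs.} The algorithm receives the quantities in Assumption~\ref{assump:main}, the budget $n$, a confidence parameter $\delta\in(0,1)$, a fixed GP regularizer $\lambda>0$ and a threshold $\rho>0$ (called $\rho_0$ in SJ). Let $\cells$ be the finite set of cells of side at least $\frac12\min\{\rho,n^{-s/a}\}$, and put
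\[
\beta=B+\sigma\sqrt{2\big(\gamma_n+\log(2/\delta)\big)/\lambda},\qquad
\ell=\log\big(12\,n\,q^2|\cells|^2/\delta\big).
\]
Then $\beta=\tilde{\mathcal O}(\sqrt{\gamma_n})$, because $\gamma_n\ge\gamma_1>0$. Also $\ell\geq1$, and $\ell=\mathcal O(\log(n/\delta))$ whenever $1/\rho$ is at most polynomial in $n$.

\textbf{Steps of the Algorithm.} The state is a partition of $\X$ into \emph{active} cells, each with a stored bound $u^{(0)}_E$. Initially $\X$ is the only active cell, and $u^{(0)}_{\X}=\infty$. Let $X_1,X_2,\dots$ be i.i.d.\ uniform points of $\X$. In round $t$, the \emph{candidate} $x_{t,E}$ of an active cell $E$ is the first $X_i$ in $E$ that has not yet been evaluated.

Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation given the data so far. Let $n_E$ be the number of observations in $E$, let $\hat\mu_t(E)$ be their average, and put $b_t(E)=\sigma\sqrt{2\ell/n_E}$. Define
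\[
u^{(1)}_{t,E}=\mu_t(x_{t,E})+\beta\sigma_t(x_{t,E})+V(r_E),\qquad
u^{(2)}_{t,E}=\hat\mu_t(E)+b_t(E)+V(r_E),
\]
with $b_t(E)=u^{(2)}_{t,E}=\infty$ if $n_E=0$. The algorithm \emph{selects} an active cell $E_t$ that maximizes $\min\{u^{(0)}_E,u^{(1)}_{t,E},u^{(2)}_{t,E}\}$. Writing $x_t=x_{t,E_t}$ and $r_t=r_{E_t}$, it then applies the first of the following rules whose condition holds.
\begin{enumerate}[label=\textbf{(R\arabic*)},leftmargin=*]
\item If $r_t\ge\rho$ and $\beta\sigma_t(x_t)<V(r_t)$, split $E_t$ into cells $F$ of side $r_t/2$, with $u^{(0)}_F=u^{(1)}_{t,E_t}$.
\item If $r_t\ge\rho$ and $b_t(E_t)\le V(r_t)$, split $E_t$ into cells $F$ of side $r_t/2$, with $u^{(0)}_F=u^{(2)}_{t,E_t}$.
\item If $1/n\le r_t<\rho$ and $b_t(E_t)\le W(r_t)$, apply the LP split of Definition~\ref{def:lp} to $E_t$.
\item Otherwise, evaluate $f$ at $x_t$.
\end{enumerate}
The run ends after $n$ evaluations. We write $\Tau$ for the set of the $n$ rounds in which they occur.

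\begin{definition}[\texttt{Recommend}]
\label{def:recommend}
Let $\hat E$ be a smallest cell among $\{E_t:t\in\Tau\}$. The output $z_n$ is its center.
\end{definition}

\subsection{Local Polynomial Estimators}

Let $(\xi_i,y_i)_{i\le m}$ be the observations in a cell $E$. For $z\in E$, let $w(z)\in\mathbb R^m$ be the vector of least Euclidean norm such that
\begin{equation}
\label{eq:lp}
\sum_{i} w_i(z)\,p(\xi_i)=p(z)\quad\text{for every polynomial $p$ of degree at most $k$.}
\end{equation}
The LP estimator and its error bound are
\[
\hat f_E(z)=\sum_i w_i(z)y_i,\qquad
\err=\sup_{z\in E}\Big\{\big(1+\|w(z)\|_1\big)W(r_E)+\sigma\|w(z)\|_2\sqrt{2\ell}\Big\}.
\]
If \eqref{eq:lp} has no solution for some $z\in E$, we set $\hat f_E=0$ and $\err=\infty$.

\begin{definition}[LP split]
\label{def:lp}
Let $\tilde r$ be the largest power of two with $\tilde r\le r_E/2$ and $V(\tilde r)\le\err$. Split $E$ into cells $F$ of side $\tilde r$, with $u^{(0)}_F=\hat f_E(x_F)+2\,\err$.
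\end{definition}

We call a cell the \emph{parent} of the cells into which it is split. Since $\err\ge W(r_E)\ge V(r_E^{s/a})$, we have $\tilde r\ge r_E^{s/a}/2$. Hence every cell that is created belongs to $\cells$, and the run terminates.

\subsection{Differences from the Printed Algorithm}
\label{subsec:changes}

The three upper bounds, the selection rule and the tests in (R1)--(R4) are those of SJ. There are two main changes.
\begin{itemize}[leftmargin=*]
\item \emph{Threshold.} SJ allow any $\rho\ge\rho_*$, where $\rho_*=(\gamma_n/\sqrt{LnD^{a}})^{1/a}$, although their proof uses an upper bound of this order. Even $\rho=\rho_*$ can be too large, by Proposition~\ref{prop:counter}. We use the value in~\eqref{eq:rho}.
\item \emph{Recommendation.} SJ return either the center of the smallest active cell or the query point with the narrowest GP interval. The smallest active cell need never have been selected, which their Lemma~9 requires. Definition~\ref{def:recommend} avoids this problem. We need the change for only one of the six bounds (Remark~\ref{rem:recommend}).
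\end{itemize}
The remaining four changes are details that our proof uses; we do not claim that each is necessary.
\begin{enumerate}[label=\textbf{(\arabic*)},leftmargin=*]
\item A candidate is kept until it is evaluated, whereas SJ redraw it in every round. Their proof treats the evaluated points of a cell as uniform. Redrawing does not ensure this, because selection depends on the draw.
\item The estimate at $x_F$ uses the data of the parent $E$, to which $\err$ refers. The printed pseudo-code passes the child $F$, which may contain no data.
\item The length $\tilde r$ is rounded down to a power of two, so that all cells are cubes.
\item The confidence widths use $\beta$ and $\ell$ throughout, which pays for the union bound, and $\err=\infty$ when the weights do not exist.
\end{enumerate}

\section{Regret Analysis of \lpgpucb}
\label{sec:regret}

Our main result is Theorem~1 of SJ for the algorithm just described.

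\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assump:main} hold, and run the algorithm of Sec.~\ref{sec:algorithm} with
\begin{equation}
\label{eq:rho}
\rho=n^{-\frac1{D+2s}}\log(n/\delta)\ \text{ if }\gamma_n=\Omega(\sqrt n),\qquad
\rho=\min\big\{\rho_*,\,n^{-\frac1{D+2a}}\big\}\ \text{ otherwise.}
\end{equation}
With probability at least $1-\delta$, we have
\begin{equation}
\label{eq:info}
\sreg=\tOh{\gamma_n/\sqrt n},\qquad \creg=\tOh{\gamma_n\sqrt n},
\end{equation}
and, provided that $n$ exceeds a constant, also
\begin{align}
\sreg&=\tOh{n^{-\frac{s}{D+2s}}},&\creg&=\tOh{n^{\frac{D+2s-a}{D+2s}}}&&\text{if }\gamma_n=\Omega(\sqrt n),\label{eq:smooth1}\\
\sreg&=\tOh{n^{-\frac{a}{D+2a}}},&\creg&=\tOh{n^{\frac{D+a}{D+2a}}}&&\text{otherwise.}\label{eq:smooth2}
\end{align}
\end{theorem}

The theorem follows by substituting \eqref{eq:rho} into the next result. For $p\in\{a,s\}$, put $h_p=(\ell/n)^{1/(D+2p)}$.

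\begin{proposition}
\label{prop:general}
Under Assumption~\ref{assump:main}, there is a constant $c_0$ such that, for each $\rho>0$, the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item $\max\{\sreg,\ \creg/n\}\lesssim\min\big\{\beta\sqrt{\gamma_n/n}+\rho^a,\ \ (h_a)^a+\rho^a,\ \ (h_s)^a\big\}$.
\item If $\rho\ge2c_0h_s$, then $\sreg\lesssim\bar r^{\,s}\le\rho^s$. Here $\bar r$ is the side-length of the parent of $\hat E$, or $1$ if $\hat E=\X$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline]
Every point of a selected cell of side $r$ has regret $\lesssim r^a$. Both quantities in (i) are therefore bounded by a constant times the average of $r_t^a$ over $\Tau$. An evaluation occurs only when all three tests fail. The failure of (R1) bounds this average in terms of $\gamma_n$, and the failure of (R2) and (R3) limits the number of evaluations at each scale. The same count shows that $\hat E$ has side less than $c_0h_s$. Under the hypothesis of (ii), it must then have come from an LP split. The complete proof is in App.~\ref{app:regret}.
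\end{proof}

\begin{remark}
\label{rem:threshold}
Proposition~\ref{prop:general} also applies to the original threshold $\rho=\rho_*$. Part (i) then gives \eqref{eq:info} and the cumulative bound in \eqref{eq:smooth1}. It gives \eqref{eq:smooth2} if $k=0$ or $\rho_*=\tilde{\mathcal O}(h_a)$. Part (ii) gives the simple regret bound in \eqref{eq:smooth1} whenever $\bar r=\tilde{\mathcal O}(h_s)$, that is, whenever the LP splits do not jump over the scale $h_s$. The restriction on $n$ in Remark~7 of SJ serves to exclude such jumps. The choice \eqref{eq:rho} excludes them for every large $n$.
\end{remark}

For $k\geq1$, the bound \eqref{eq:smooth2} can fail with the original threshold. The next result is proved in App.~\ref{app:counter}.

\begin{proposition}
\label{prop:counter}
There is an instance of Assumption~\ref{assump:main}, with $D=1$, $(k,\alpha)=(2,1)$ and $\gamma_n=\tilde{\mathcal O}(n^{1/4})$, on which the choice $\rho=\rho_*$ gives $\creg=\Omega(n^{3/4})$ with probability at least $1-e^{-n/18}$ for all large $n$. This holds both for the algorithm printed in SJ and for that of Sec.~\ref{sec:algorithm}. The bound claimed by SJ for this instance is $\tilde{\mathcal O}(n^{2/3})$.
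\end{proposition}

\subsection{Summary of Simplifications}
\label{subsec:summary}

\noindent\textbf{One regret inequality.} SJ use different estimates of the regret of a query for the two kinds of bound, and treat $\sreg$ and $\creg$ separately. Here all six bounds come from Lemma~\ref{lem:key}.

\smallskip
\noindent\textbf{No tracking of the refinement.} SJ follow the doubly exponential sequence of side-lengths produced by the LP splits, and distinguish cases according to where half of the budget is spent. We sum over all dyadic scales, whether or not the algorithm visits them. The sum is geometric, so this costs only a constant.

\smallskip
\noindent\textbf{No covering argument.} SJ argue that the samples approximate a grid, and then appeal to the theory of LP estimators on grids in \citet{nemirovski}. We apply Hoeffding's inequality to the entries of one $q\times q$ matrix.

\section{Conclusion and Future Work}

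The guarantees of \lpgpucb reduce to deterministic statements about the sizes of the sampled cells. This also clarifies the two cases of the theorem. The first threshold in \eqref{eq:rho} yields \eqref{eq:smooth1} for every kernel, and the second yields \eqref{eq:info} and \eqref{eq:smooth2} for every kernel. The condition $\gamma_n=\Omega(\sqrt n)$ only ensures that \eqref{eq:info} survives the first choice. We leave open whether Theorem~\ref{thm:main} holds when the candidates are redrawn in every round.

\appendix

\section{Preliminaries}
\label{app:prelim}

The norm $\|f\|_{\mathcal C^{k,\alpha}}$ is the sum of the sup norms of all partial derivatives of order at most $k$, plus the sum of the $\alpha$-H\"older constants of those of order $k$. By (A2), we have $\Delta\le2L$, and for $x,x'$ in a cell $E$,
\begin{equation}
\label{eq:holder}
|f(x)-f(x')|\le V(r_E),\qquad |f(x)-p_E(x)|\le W(r_E),
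\end{equation}
where $p_E$ is the Taylor polynomial of $f$ of degree $k$ at $x_E$.

Given observations $y=(y_i)_{i\le j}$ at points $\xi_1,\dots,\xi_j$, let $\mathbf K_j=[K(\xi_i,\xi_{i'})]_{i,i'\le j}$ and $\mathbf k(x)=[K(\xi_i,x)]_{i\le j}$. The posterior mean and variance are
\[
\mu_{(j)}(x)=\mathbf k(x)^\top(\mathbf K_j+\lambda I)^{-1}y,\qquad
\sigma_{(j)}^2(x)=K(x,x)-\mathbf k(x)^\top(\mathbf K_j+\lambda I)^{-1}\mathbf k(x).
\]
The maximum information gain $\gamma_n$ is the supremum of $\frac12\log\det(I+\mathbf K_n/\lambda)$ over all choices of $n$ points. It is nondecreasing in $n$. We use the following confidence interval, a version of which SJ also import.

\begin{fact}[{\citealp[Theorem~3.11]{abbasi}; see also \citealp[Theorem~2]{chowdhury}}]
\label{fact:gp}
Let $\|f\|_K\le B$ and $y_j=f(\xi_j)+\eta_j$. Suppose that, for some filtration, $(\xi_j)$ is predictable and $(\eta_j)$ is adapted, conditionally centered and conditionally $\sigma^2$-sub-Gaussian. Then, with probability at least $1-\delta'$, for all $j\geq0$ and all $x$,
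\[
|\mu_{(j)}(x)-f(x)|\le\Big(B+\tfrac{\sigma}{\sqrt\lambda}\sqrt{\log\det(I+\mathbf K_j/\lambda)+2\log(1/\delta')}\Big)\,\sigma_{(j)}(x).
\]
\end{fact}

Taking successive Schur complements gives $\prod_{t\in\Tau}(1+\sigma_t^2(x_t)/\lambda)=\det(I+\mathbf K_n/\lambda)\le e^{2\gamma_n}$. Since $v\lesssim\log(1+v/\lambda)$ for $v\in[0,1]$, it follows that $\sum_{t\in\Tau}\sigma_t^2(x_t)\lesssim\gamma_n$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:potential}
\sum_{t\in\Tau}\sigma_t(x_t)\lesssim\sqrt{n\gamma_n}.
\end{equation}

\section{Proof of Proposition~\ref{prop:general} and Theorem~\ref{thm:main}}
\label{app:regret}

\subsection{Concentration results}
\label{app:conc}

Attach to each $X_i$ an independent noise variable, which is revealed if $X_i$ is evaluated. No index is evaluated twice, so this does not change the law of the run. For a fixed cell $E$, let $(X_i^E,\eta_i^E)_{i\ge1}$ be the subsequence of pairs whose point lies in $E$. The $X_i^E$ are i.i.d.\ uniform on $E$, and the $\eta_i^E$ are i.i.d.\ noise variables independent of them.

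\emph{The observations in an active cell $E$ always come from the first $n_E$ of these pairs.} Indeed, an evaluation in $E$ takes the next pair, and an initial segment for $E$ restricts to an initial segment for each subcell of $E$. Thus we only need concentration for fixed cells and fixed sample sizes.

Let $\phi=(\phi_1,\dots,\phi_q)^\top$ be an orthonormal basis of the polynomials of degree at most $k$ in $L^2(\X)$, and let $M=\max_j\sup_{\X}|\phi_j|$. Let $\phi^E$ be $\phi$ composed with the natural affine map from $E$ to $\X$. The matrix $G_{E,m}=\frac1m\sum_{i\le m}\phi^E(X^E_i)\phi^E(X^E_i)^\top$ then has expectation $I$.

\begin{lemma}
\label{lem:conc}
There is an event $\event$, of probability at least $1-\delta$, on which $|\mu_t-f|\le\beta\sigma_t$ in every round, and the following hold for all $E\in\cells$ and $1\le m\le n$.
\begin{enumerate}[label=(\alph*)]
\item $\big|\frac1m\sum_{i\le m}\eta^E_i\big|\le\sigma\sqrt{2\ell/m}$.
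\item $\big|\sum_{i\le m}w_i(x_F)\eta^E_i\big|\le\sigma\|w(x_F)\|_2\sqrt{2\ell}$ for every $F\in\cells$ with $F\subset E$. Here the weights are computed from $X^E_1,\dots,X^E_m$, whenever they exist.
\item Every entry of $G_{E,m}-I$ has absolute value at most $M^2\sqrt{2\ell/m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is Fact~\ref{fact:gp} with $\delta'=\delta/2$, for the filtration generated by all the $X_i$ and the noise revealed so far. Each inequality in (a)--(c) fails with probability at most $2e^{-\ell}$. For (a) and (b) this is the sub-Gaussian tail bound, applied conditionally on the points. For (c) it is Hoeffding's inequality. There are at most $n|\cells|(1+|\cells|+q^2)\le3nq^2|\cells|^2$ such inequalities, so their total failure probability is at most $\delta/2$.
\end{proof}

From now on we work on $\event$, and the argument is deterministic. Define the constant $r_0$ by $W(r_0)=\sigma/(2qM^2)$.

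\begin{lemma}
\label{lem:lp}
Suppose that (R3) splits $E$. Then $|\hat f_E(x_F)-f(x_F)|\le\err$ for each new cell $F$. If $r_E\le r_0$, then also $\err\lesssim r_E^s$.
\end{lemma}

\begin{proof}
Let $m=n_E$. For the first claim we may assume that $\err<\infty$. Applying \eqref{eq:lp} to $p_E$ at $z=x_F$ gives
\[
\hat f_E(z)-f(z)=\sum_{i\le m}w_i(z)\,(f-p_E)(X_i^E)-(f-p_E)(z)+\sum_{i\le m}w_i(z)\,\eta^E_i .
\]
The claim follows from \eqref{eq:holder} and Lemma~\ref{lem:conc}(b).

The test in (R3) says that $\sigma\sqrt{2\ell/m}\le W(r_E)$. If $r_E\le r_0$, then Lemma~\ref{lem:conc}(c) bounds the entries of $G_{E,m}-I$ by $1/(2q)$, and so $G_{E,m}\succeq I/2$. For any $z\in E$, the weights $v_i=\frac1m\phi^E(z)^\top G_{E,m}^{-1}\phi^E(X_i^E)$ satisfy $\sum_iv_i\phi^E(X_i^E)=\phi^E(z)$, which is \eqref{eq:lp}. With $A=M\sqrt{2q}$, we obtain
\[
\|w(z)\|_2^2\le\|v\|_2^2=\tfrac1m\,\phi^E(z)^\top G_{E,m}^{-1}\phi^E(z)\le A^2/m,
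\qquad \|w(z)\|_1\le\sqrt m\,\|w(z)\|_2\le A.
\]
Hence $\err\le(1+A)W(r_E)+A\sigma\sqrt{2\ell/m}\le(1+2A)W(r_E)$.
\end{proof}

\subsection{Regret in a selected cell}

\begin{lemma}
\label{lem:key}
If a cell $F$ is selected in some round, then $\sup_F\Delta\lesssim r_F^a$. If, in addition, $F$ was created by an LP split of $E$, then $\sup_F\Delta\lesssim r_E^s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc} and \eqref{eq:holder}, every point $x$ of an active cell $E$ satisfies
\[
0\le u^{(1)}_{t,E}-f(x)\le2\beta\sigma_t(x_{t,E})+2V(r_E),\qquad
0\le u^{(2)}_{t,E}-f(x)\le2b_t(E)+2V(r_E).
\]
Consequently, for any cell $F$ created by a split and any $x\in F$,
\begin{equation}
\label{eq:stored}
0\le u^{(0)}_F-f(x)\le
\begin{cases}
4V(2r_F)&\text{if $F$ was created by (R1) or (R2),}\\
4\,\err&\text{if $F$ was created by (R3).}
\end{cases}
\end{equation}
The first case uses the test that caused the split. The second uses Lemma~\ref{lem:lp} and $|f(x)-f(x_F)|\le V(r_F)\le\err$.

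In particular, all three bounds of the active cell containing $x^*$ are at least $f(x^*)$. A selected cell $F$ therefore has $u^{(0)}_F\ge f(x^*)$, and the right side of \eqref{eq:stored} bounds $\sup_F\Delta$. This settles cells created by (R1) or (R2). For $F=\X$, use $\Delta\le2L$.

Now suppose that $F$ came from an LP split of $E$. Then $\sup_F\Delta\lesssim r_E^s$, by Lemma~\ref{lem:lp} if $r_E\le r_0$ and by $\Delta\le2L$ otherwise. If $r_F=r_E/2$, this is $\lesssim r_F^a$. If $r_F<r_E/2$, the maximality of $\tilde r$ gives $\err<V(2r_F)$, and again $\sup_F\Delta\lesssim r_F^a$.
\end{proof}

\subsection{Derivation of the regret bounds}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $\Sigma=\sum_{t\in\Tau}r_t^a$. Lemma~\ref{lem:key} gives $\creg\lesssim\Sigma$ and $\sreg\lesssim\min_{t\in\Tau}r_t^a\le\Sigma/n$. For (i), it remains to bound $\Sigma$.

\emph{The $\gamma_n$ dependent bound.} In a round $t\in\Tau$ the test in (R1) fails, so
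\begin{equation}
\label{eq:test1}
V(r_t)\le\beta\sigma_t(x_t)+V(\rho).
\end{equation}
Summing over $\Tau$ and using \eqref{eq:potential}, we get $\Sigma\lesssim\beta\sqrt{n\gamma_n}+n\rho^a$.

\emph{The smoothness dependent bounds.} Let $(p,h)$ be either $(a,\max\{h_a,\rho\})$ or $(s,h_s)$, and note that $h_s\ge1/n$. Suppose that an evaluation is made in a selected cell $E$ of side $r\ge h$. The tests in (R2) and (R3) fail, so $b_t(E)\gtrsim r^p$, that is, $n_E\lesssim\ell r^{-2p}$. Each such evaluation increases $n_E$ by one, and there are $r^{-D}$ cells of side $r$. The number $N(r)$ of rounds $t\in\Tau$ with $r_t=r$ therefore satisfies
\begin{equation}
\label{eq:count}
N(r)\lesssim\ell\,r^{-(D+2p)}\le n\,(h/r)^{D+2p}\qquad\text{for all } r\ge h.
\end{equation}
Summing over all dyadic $r\geq h$ gives
\[
\Sigma\le nh^a+\sum_{r\ge h}N(r)\,r^a\lesssim nh^a\Big(1+\sum_{r\ge h}(h/r)^{D+2p-a}\Big)\lesssim nh^a .
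\]
This completes the proof of (i).

For (ii), take $(p,h)=(s,h_s)$ in \eqref{eq:count}. For a large enough constant $c_0\geq1$, we get $\sum_{r\ge c_0h_s}N(r)<n$. Hence $r_{\hat E}<c_0h_s\le\rho/2$. If $\hat E=\X$, the claim follows from $\Delta\le2L$. Otherwise $\hat E$ was created by (R3), because (R1) and (R2) only create cells of side at least $\rho/2$. So $\bar r<\rho$, and Lemma~\ref{lem:key} gives $\sreg\lesssim\bar r^{\,s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases of \eqref{eq:rho}, we have $\ell=\mathcal O(\log(n/\delta))$ and $\rho^a=\tilde{\mathcal O}(\gamma_n/\sqrt n)$. The first term of the minimum in Proposition~\ref{prop:general}(i) therefore gives \eqref{eq:info}.

In the second case of \eqref{eq:rho}, we have $\rho\le h_a$, and the second term gives \eqref{eq:smooth2}.

In the first case, the third term gives the bound on $\creg$ in \eqref{eq:smooth1}. Moreover, $\rho/h_s=\log(n/\delta)\,\ell^{-1/(D+2s)}$ tends to infinity, because $D+2s>1$. For all large $n$, part (ii) then gives $\sreg\lesssim\rho^s=\tilde{\mathcal O}(n^{-s/(D+2s)})$.
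\end{proof}

\begin{remark}
\label{rem:recommend}
The simple regret bounds in \eqref{eq:info} and \eqref{eq:smooth2} also hold for the recommendation rule of SJ, with $\beta$ in place of their $\beta_t$. Let $r'$ be the side-length of the smallest cell in the final partition, so that $(r')^a\le\Sigma/n$. Their rule returns the center of that cell, or else a query point $x_\tau$ with $\beta\sigma_\tau(x_\tau)<V(r')$. In the first case, the cell is $\X$ or its parent is a selected cell of side at most $\max\{2r',\rho\}$. In the second, \eqref{eq:test1} gives $V(r_\tau)\le V(r')+V(\rho)$. In both cases, Lemma~\ref{lem:key} gives $\sreg\lesssim\Sigma/n+\rho^a$.
\end{remark}

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Take $\X=[0,1]$, $f(x)=x$, $(k,\alpha)=(2,1)$, $L=2$, $B=\sqrt3$, standard Gaussian noise, and
\[
K(x,x')=\frac13\Big(xx'+\sum_{j\ge1}j^{-4}\cos\big(2\pi j(x-x')\big)\Big).
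\]
Then $K(x,x)\le1$ and $\|f\|_{\mathcal C^{2,1}}=2$. Also $\|f\|_K\le\sqrt3$, because $3K(x,x')-f(x)f(x')$ is a positive semi-definite kernel.

\textbf{Information gain.} Let $n$ be large and put $J=\lfloor n^{1/4}\rfloor$. At any $n$ points, write $\mathbf K_n=H+H'$, where $H'$ collects the terms with $j>J$. Then $H$ has rank at most $2J+1$ and trace at most $n$, while $\operatorname{tr}H'\le nJ^{-3}$. Hence
\[
\log\det(I+\mathbf K_n/\lambda)\le\log\det(I+H/\lambda)+\operatorname{tr}(H')/\lambda\lesssim n^{1/4}\log n .
\]
For a lower bound, take the points $i/n$ for $1\le i\le n$. The matrices $\frac2n[\cos(2\pi j(i-i')/n)]_{i,i'}$, for $1\le j\le J$, are mutually orthogonal projections of rank two. So $\mathbf K_n$ has at least $2J$ eigenvalues that are at least $n/(6J^4)\ge1/6$, and $\gamma_n\gtrsim n^{1/4}$. The threshold $\rho=\rho_*=\gamma_n/\sqrt{2n}$ thus satisfies
\[
n^{-1/4}\lesssim\rho\lesssim n^{-1/4}\log n .
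\]

\textbf{The refinement stalls.} The test in (R3) requires $b_t(E)\le2\rho^3=\tilde{\mathcal O}(n^{-3/4})$. But $b_t(E)\gtrsim n^{-1/2}$, with our confidence width or with any of those in SJ. For large $n$ there is therefore no LP split. All cells have length at least $\rho/2$, and there are fewer than $2/\rho$ splits in total.

\textbf{Regret of the printed algorithm.} Call a round \emph{bad} if the freshly drawn candidate of the rightmost cell is at most $1-\rho/4$. In a bad round, every candidate has regret at least $\rho/4$. Given the past, each round is bad with probability at least $1/2$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-n/18}$, at least $n/3$ of the first $n$ rounds are bad. Fewer than $2/\rho$ of these rounds are splits, so
\[
\creg\ge(n/3-2/\rho)\,\rho/4\gtrsim n^{3/4}.
\]

\textbf{Regret of the algorithm of Sec.~\ref{sec:algorithm}.} The interval $(1-\rho/2,1]$ always lies within one active cell. The points evaluated in it are therefore among the first $n$ of the $X_i$ that fall in it. By Hoeffding's inequality, with probability at least $1-e^{-n/18}$, at most $2n/3$ of these exceed $1-\rho/4$. Hence $\creg\ge n\rho/12\gtrsim n^{3/4}$. \qed

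\end{document}
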